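# Total dual integrality does not bound the denominators of optimal bases

Claude

*Autonomous unpublished manuscript*

For every positive integer $k$ we construct a full-dimensional integral polytope, of dimension depending on $k$, and an integral objective function such that no optimal basis of the minimal totally dual integral description has a $1/k$-integral inverse. Thus Sebő's unimodular cover conjecture remains false when unimodularity is replaced by any fixed bound on the denominators of the inverse.

*Key words:* Total dual integrality, unimodularity, Hilbert bases, unimodular covers, normal polytopes.

## 1. Introduction

Integral dual solutions are often obtained by exhibiting a unimodular optimal basis, for instance through uncrossing (Edmonds and Giles [6]). We show that total dual integrality cannot in general be explained in this way, even if bounded denominators are allowed.

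Our terminology for polyhedra and lattices is that of Schrijver [11].

Let $A$ be an integral matrix with $n$ columns. The system $Ax\le b$ is *totally dual integral* (TDI) if $\min\{yb \mid yA=w,\ y\ge0\}$ has an integral optimum solution whenever $w$ is integral and the minimum exists. For a vertex $x_0$, let $A(x_0)$ consist of the rows that are tight at $x_0$. An *optimal basis* for $w$ is a nonsingular $n\times n$ submatrix $M$ of some $A(x_0)$ with $wM^{-1}\ge0$.

Gerards and Sebő [7] proved that in a TDI description of a full-dimensional polyhedron every $A(x_0)$ has an $n\times n$ submatrix of determinant $\pm1$. Sebő [12] conjectured that the cones of these submatrices cover the whole normal cone, so that every objective has a unimodular optimal basis. He proved this for $n\le3$. Bruns and Gubeladze [2] found a counterexample with $n=6$ by computer search. It also violates the integer Carathéodory property studied by Cook, Fonlupt and Schrijver [5], see [4].

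It remained unclear how badly the conjecture fails. All counterexamples found in the extensive search of Bruns [1] contain the original one. Products of such examples force large determinants, but the denominators of $M^{-1}$ stay bounded. Gubeladze [8] points out the lack of a systematic construction, and suggests that much worse behaviour may occur in high dimension. (Unimodular covers do exist if longer generators from outside the Hilbert basis are admitted; see Oertel and Wengiel [9].) We prove the following theorem.

**Theorem 1.** *For every positive integer $k$ there exist a dimension $n$, a full-dimensional integral polytope in $\mathbb R^n$ with minimal TDI description $Ax\le b$, and a vector $w\in\mathbb Z^n$, such that $kM^{-1}$ is non-integral for every optimal basis $M$ for $w$.*

The proof is completed in Section 5, and uses neither computation nor the earlier counterexamples. The case $k=1$ gives a new disproof of Sebő's conjecture. Taking $k!$ for $k$ makes the least common denominator of every $M^{-1}$ larger than $k$. There is also a version for normal polytopes.

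**Corollary 2.** *For every positive integer $k$ there exist $d$ and a $d$-dimensional lattice polytope $Q\subset\mathbb R^d$ with the integer decomposition property that is not covered by those lattice simplices in $Q$ whose edge vectors generate a lattice containing $k\mathbb Z^d$.*

**Remarks.** The dimensions obtained are very large. The theorem concerns $M^{-1}$, and does not say that the particular solution $wM^{-1}$ is fractional. So we make no new claim about the integer Carathéodory property.

Two familiar observations lie behind the proof. A unimodular cone expresses each of its lattice points as a sum of its generators, which restricts the unimodular cones that can contain a given lattice point (cf. the lower bounds in [3, 9]). Also, the lattice points of a parallelepiped come in complementary pairs, a fact exploited by Sebő [12].

## 2. Hilbert bases

Let $\Lambda$ be a lattice spanning a real vector space $V$, and let $C\subset V$ be a full-dimensional pointed rational cone. We write $s\le t$ if $t-s\in C$. An *atom* is a nonzero vector of $C\cap\Lambda$ that is not the sum of two such vectors. The atoms form the minimal Hilbert basis of $C$: there are finitely many, and every vector of $C\cap\Lambda$ is a sum of atoms. We use the following result of Schrijver [10] (see [11, Theorem 22.6] and its proof).

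(1) *A full-dimensional rational polytope has a unique minimal TDI description with $A$ integral. For each vertex $x_0$, the rows of $A(x_0)$ are the atoms of the normal cone at $x_0$.*

From now on $k$ is fixed. For a finite set $T$ we denote its sum by $\Sigma T$, its linear hull by $\operatorname{lin}T$, and the group it generates by $\mathbb ZT$.

A *model* consists of $\Lambda$, $C$, a lattice point $w$ in the interior of $C$, and a linear function $\deg$ that is positive on $C\setminus\{0\}$ and has $\deg w=1$. An *extension* is a model in a space $V'\supset V$ with $\Lambda'\cap V=\Lambda$ and $C'\cap V=C$, having the same $w$ and the same degrees on $V$.

A *frame* is a linearly independent set $T$ of atoms such that $w$ lies in the relative interior of $\operatorname{cone}(T)$ and $k(\Lambda\cap\operatorname{lin}T)\subset\mathbb ZT$. Then $kw=\sum_{h\in T}m_hh$ with positive integers $m_h$, the *multiplicities*. Theorem 1 will follow from this statement:

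(2) *There exists a model without frames.*

Call a model *$\ell$-good* if no atom $s$ satisfies $(k+1)s\le kw$ and no frame $T$ satisfies $\ell\,\Sigma T\le kw$. In such a model all multiplicities are at most $k$, so $\deg\Sigma T\ge1$ for every frame. We obtain (2) by descending induction:

(3) *Let $1\le\ell\le k$. If there is an $(\ell+1)$-good model, then there is an $\ell$-good model.*

In Sections 3 and 4 we fix $\ell$ and put $z:=kw/\ell$. We call a frame $T$ *heavy* if $\Sigma T\le z$. These are the frames to be destroyed. Only lattice points below $z$ matter, so we never have to determine a whole Hilbert basis.

To destroy a frame we split its atoms and enlarge the lattice by a large prime index. The new lattice points create new frames. Section 3 shows that, after repeating this often enough, the remaining heavy frames come essentially from complementary pairs. Section 4 removes these by a construction that closes up cyclically.

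We need two more terms. A *state* is a linear function that is nonnegative on $C$. A set $R$ of atoms is *free* if it is part of a basis of $\Lambda$ and $\operatorname{cone}(R)$ is a face of $C$.

## 3. Refinements

Let $U$ be a linearly independent set of atoms with $\deg\Sigma U\ge3/4$. Let $p>\max(k,6)$ be a prime, and put $I:=\{1,\dots,p-1\}$. Adjoin to $V$ new vectors $h_a$ ($h\in U$, $a\in I$), subject only to $\sum_ah_a=h$. Put $\deg h_a:=\deg h/(p-1)$ and
$$\gamma:=\sum_{h,a}\frac ap\,h_a,\qquad \Lambda':=\Lambda+\sum_{h,a}\mathbb Zh_a+\mathbb Z\gamma,\qquad C':=C+\operatorname{cone}\{h_a\}.$$
We call this the model *refined at $U$*.

Each $s\in V'$ can be written as $s=b+\sum f(h,a)h_a$ with $b\in V$, and each function $f(h,\cdot)$ is determined up to an additive constant. For $x\in I^U$ put
$$s(x):=b+\sum_{h\in U}f(h,x_h)\,h .$$
This is a linear projection onto $V$ that maps $C'$ into $C$. So every old state $\psi$ extends to the state $(\psi,x):s\mapsto\psi(s(x))$. Every state extending $\psi$ is a convex combination of these, since it only distributes each $\psi(h)$ among the $h_a$.

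For $s\in\Lambda'$ there is a unique $c\in\mathbb Z/p$ such that $f(h,a)-ca/p$ is independent of $a$ modulo 1, for every $h$. We call $c$ the *class* of $s$. It is additive, and vectors of class 0 lie in $\Lambda+\sum\mathbb Zh_a$. It follows that the refined model is an extension.

The vectors $h_a$ and the old atoms outside $U$ are called *inherited*. The *refinement* of a set of old atoms arises by replacing each member $h\in U$ by all the $h_a$.

**Lemma 1.**

(i) *A vector of $C'\cap\Lambda'$ of class 0 is a sum of inherited vectors.*

(ii) *If $s\in C'\cap\Lambda'$ has nonzero class, then $\deg s\ge\frac12(1-\frac2p)\deg\Sigma U>\frac14$, and $s(x)\ge(1-\frac2p)\Sigma U$ for some $x$.*

(iii) *In any extension of the refined model, a frame consisting of inherited vectors is the refinement of an old frame not containing $U$, with the same multiplicities.*

(iv) *If the old model is $(\ell+1)$-good, then so is any extension of the refined model in which all atoms $s$ with $(\ell+1)s\le kw$ are inherited.*

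(v) *Let $R'$ be a set of inherited vectors with $\deg\Sigma R'\le\frac14$. Let $R$ be the set of old atoms whose refinement is contained in $R'$. If $R$ is free, then $R'$ is free in the refined model.*

**Proof.** For (i) and (ii), normalize $\min_af(h,a)=0$. Then $b=s(x)$ for some $x$, so $b\in C$. In class 0 the function $f$ is integral and $b\in\Lambda$, which gives (i). In nonzero class, $f(h,\cdot)$ takes $p-1$ distinct values, all nonnegative multiples of $1/p$. Their mean is at least $(p-2)/2p$ and their maximum is at least $(p-2)/p$. This gives (ii).

(iii) As $w\in V$, the multiplicity of $h_a$ does not depend on $a$. So the frame is the refinement of a linearly independent set $T$ of old atoms. A vector of $\operatorname{lin}T$ has the same coefficients with respect to both sets, so $T$ is a frame. If $U\subset T$, then $\gamma$ lies in the linear hull of the new frame, while $k\gamma$ has non-integral coefficients. This is impossible.

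(iv) This follows from (iii) and the fact that $(k+1)h_a\le kw$ implies $(k+1)h\le kw$.

(v) The set $R'$ is linearly independent because $R$ is. Take an old state that vanishes on $R$ and on no other atom. For $h\in U\setminus R$, distribute its value at $h$ in positive parts over the $h_a\notin R'$. The resulting state vanishes on $R'$ and on no other inherited vector, so $\operatorname{cone}(R')$ is a face. A lattice point in the half-open parallelepiped of $R'$ has class 0 by (ii). By (i) it is a sum of elements of $R'$, hence zero. ∎

Put $\delta:=1/(10k)$. We call a heavy frame *ripe* if it is partitioned as $U\cup R$ so that:

- all multiplicities on $U$ equal $\ell$, the set $R$ is free, and $\deg(z-\Sigma U)\le\frac14$;
- for each $h\in U$ there is a state $\varphi$ vanishing on $R$, with $\varphi(z)=1$ and $\varphi(h)\ge1-\delta$.

Then $\deg\Sigma R\le\frac14$ and $\deg\Sigma U\ge\frac34$. By Lemma 1(v), and by using the states $(\varphi,x)$, a frame that is a refinement of a ripe frame is ripe.

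**Lemma 2.** *Every $(\ell+1)$-good model has an $(\ell+1)$-good extension in which all heavy frames are ripe.*

**Proof.** Choose $\varepsilon\in(0,\frac14]$ smaller than the degree of every atom. Then every set $R$ of atoms with $\deg\Sigma R<\varepsilon$ is free, being empty. By Lemma 1(i), (ii) and (v), such sets are still free after any number of refinements.

For a heavy frame $T$ put $\eta(T):=k-\ell\deg\Sigma T\in[0,k]$. As long as some heavy frame $T$ is not ripe, refine at $T$. Choose the prime $p\ge p_0:=8k^3/\varepsilon$ so large that
$$(\ell+1)\left(1-\tfrac2p\right)\Sigma T\not\le kw .$$

If $\eta(T)<\varepsilon$ we impose one more condition on $p$. In this case $kw-\ell\,\Sigma T$ lies in the cone of a free set $R_0$ with $\deg\Sigma R_0<\varepsilon$. This face does not contain $w$, for otherwise $R_0$ would be a frame of degree less than 1. So there is a state $\psi$ with $\psi(z)=\psi(\Sigma T)=1$. We require that no atom has its $\psi$-value in $(0,2k/p]$.

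By Lemma 1(ii), no atom $s$ of nonzero class satisfies $(\ell+1)s\le kw$. So the new model is $(\ell+1)$-good. Each of its heavy frames either is the refinement of an old heavy frame other than $T$, or contains an atom of nonzero class. In the latter case we call it a *child* of $T$.

Let $T'$ be a child. Its atoms of nonzero class have multiplicity at most $\ell<p$. Since $kw$ has class 0, there are at least two of them, say $s_1$ and $s_2$. Put
$$R:=T'\setminus\{s_1,s_2\},\qquad \zeta:=k-\ell\deg(s_1+s_2).$$
Lemma 1(ii) gives $\zeta\le\eta(T)+2k/p$. Since the multiplicities on $R$ are at most $k$, and $T'$ is heavy,
$$\zeta/k\le\deg\Sigma R\le\zeta/\ell. \tag{4}$$
Hence
$$\eta(T')=\zeta-\ell\deg\Sigma R\le\left(1-\tfrac1k\right)\left(\eta(T)+\tfrac{2k}p\right).$$

Give the initial heavy frames generation 0. Refinements keep their generation, and children belong to the next one. By induction, a frame of generation $g$ has $\eta\le(1-\frac1k)^gk+2k^2/p_0$. So there is a number $g_0$ such that $\eta(T)+2k/p<\varepsilon/k$ whenever $T$ has generation at least $g_0$.

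For such $T$ we claim that the child $\{s_1,s_2\}\cup R$ is ripe. We have $0\le\zeta<\varepsilon/k$. So $R$ is free by (4), it consists of inherited vectors, and $\deg(z-s_1-s_2)\le\frac14$. If $s_i$ had multiplicity less than $\ell$, taking degrees would give
$$\zeta\le k\deg\Sigma R-\deg s_i<0 .$$
So both multiplicities equal $\ell$. Finally, choose $x$ with $s_i(x)\ge(1-\frac2p)\Sigma T$, and let $\varphi:=(\psi,x)$. Then $\varphi(s_i)\ge1-\frac2p\ge1-\delta$, and therefore $\sum_{r\in R}m_r\varphi(r)\le2\ell/p$. Each $\varphi(r)$ is zero or the $\psi$-value of an old atom. By the choice of $p$ it is zero. This proves the claim.

Thus we only refine at frames of generation at most $g_0$. The vector counting the heavy frames of generations $0,\dots,g_0$ decreases lexicographically in each step, so the process stops. ∎

## 4. A cyclic construction

This section is devoted to the following lemma.

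**Lemma 3.** *Let $T=U\cup R$ be a ripe frame of an $(\ell+1)$-good model. Then there is an $(\ell+1)$-good extension in which every heavy frame is of one of two kinds:*

(a) *the refinement at $U$ of an old heavy frame other than $T$, which is ripe if the old frame was;*

(b) *a ripe frame $\{s,s'\}\cup R^*$ with $R^*\subset R$, where $s$ and $s'$ are new atoms belonging to no other heavy frame, and the multiplicities on $R^*$ have a smaller sum than those of $T$ on $R$.*

**Choice of the prime.** Put $\tau:=\Sigma U$, so that $\tau\equiv z$ modulo $\operatorname{lin}R$. Call a state *normalized* if it vanishes on $R$ and has value 1 at $\tau$. Since $\operatorname{cone}(R)$ is a face and $z$ is interior, the maximum of $|\psi(v)|$ over the normalized states is a norm on $V/\operatorname{lin}R$. For each $r\in R$ choose a state $\psi_r$ vanishing on $R\setminus\{r\}$ with $\psi_r(r)=1$. Take a prime $p\ge100k$ so large that:

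- $2\psi_r(\tau)/p<1/k$ for all $r\in R$;
- a vector of $\Lambda$ within distance $6/p$ of $\operatorname{lin}T$, or of $\operatorname{lin}(R\cup\{\tau\})$, lies in that subspace.

The second condition can be met because $\Lambda$ is discrete modulo any rational subspace. Refine at $U$ with this prime, obtaining $V'$, $\Lambda'$ and $C'$.

**Windows and sawteeth.** A *window* is a vector $\theta\in[0,1)^T$ with $\sum_{h\in T}\theta_hh\in\Lambda$. Its entries are multiples of $1/k$, since $T$ is a frame. It is determined by its entries on $U$, since $R$ is free. It is *plain* if it vanishes on $R$, and *flat* if it has a constant value $\theta_0$ on $U$.

The *oscillation* of a function is its maximum minus its minimum. A *sawtooth* is a function $\sigma(a)=\{\kappa+ca/p\}$ on $I$, where $k\kappa\in\mathbb Z$, $c\in I$, and braces denote the fractional part. Its values are nonzero multiples of $1/(kp)$. They are $p-1$ of the $p$ terms of an arithmetic progression with difference $1/p$. So its minimum is below $2/p$, its maximum and oscillation are at least $1-2/p$, and its mean is within $2/p$ of $\frac12$.

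**The extension.** Let $N$ be $(p-1)/2$ times the number of plain windows. Let $N_0\le N$ be $(p-1)/2$ times the number of windows that are plain and flat.

Consider the digraph whose nodes are a *root* and the *blocks* $(i,j)\in\mathbb Z/9\times\mathbb Z/N$. We call $i$ the *layer* of the block. There are arcs from the root to all blocks $(0,j)$, and from $(i,j)$ to $(i+1,j),\dots,(i+1,j+N_0-1)$. Every block has an entering arc, and any two nodes are joined by at most one arc.

For each block $B$ adjoin to $V'$ vectors $u_{B,a}$ ($a\in I$), subject only to $\sum_au_{B,a}=\tau$. Put $\gamma_B:=\sum_a\frac apu_{B,a}$. For $c\in I$ and a window $\theta$, define the *saws* at the root and at $B$ as
$$\sum_{h\in U,\,a}\Big\{\theta_h+\frac{ca}p\Big\}h_a+\sum_{r\in R}\theta_rr
\qquad\text{and}\qquad
\sum_a\Big\{\theta_0+\frac{ca}p\Big\}u_{B,a}+\sum_{r\in R}\theta_rr ,$$
where $\theta$ must be flat in the second case. The *opposite* saw belongs to $-c$ and $-\theta$. Two opposite saws have sum
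$$\tau+\Sigma\{r\in R\mid\theta_r\ne0\}. \tag{5}$$

At each node, match the leaving arcs with the opposite pairs of plain saws. Denote the pair of the arc $e$ by $t_e$ and $t'_e=\tau-t_e$. For each arc $e$, with head $B$, adjoin vectors $q_{e,a}$ ($a\in I$), subject only to $\sum_aq_{e,a}=t_e$. Put $q'_{e,a}:=u_{B,a}-q_{e,a}$, so that $\sum_aq'_{e,a}=t'_e$.

Let $\Lambda''$ be generated by $\Lambda'$ and all $u_{B,a}$, $\gamma_B$ and $q_{e,a}$. It contains all saws. Let $C''$ be generated by $C'$ and all $q_{e,a}$ and $q'_{e,a}$. Every $s\in\Lambda''$ can be written as
$$s=s_0+\sum_{B,a}F_B(a)\,u_{B,a}+\sum_{e,a}d_e(a)\,q_{e,a}, \tag{6}$$
with $s_0\in\Lambda'$, $d_e$ integral, and $F_B(a)\equiv c_Ba/p \pmod 1$ for some $c_B\in\mathbb Z/p$. Each $d_e$ is determined up to an additive constant. We call $e$ *active* in $s$ if $d_e$ is not constant. We can and do take $d_e=0$ for the other arcs. It follows that $\Lambda''\cap V'=\Lambda'$.

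Any state $\varphi$ of $C'$ extends to $C''$. Choose a probability distribution $\pi_B$ on $I$ for each block, and put
$$\varphi(u_{B,a}):=\pi_B(a)\varphi(\tau),\qquad \varphi(q_{e,a}):=\pi_B(a)\varphi(t_e)\quad(e\text{ entering }B). \tag{7}$$
Hence $C''\cap V'=C'$. If the $\pi_B$ are uniform and $\varphi(\tau)>0$, then all $q_{e,a}$ and $q'_{e,a}$ get positive values. Extending $\deg$ in this way, we obtain an extension of the refined model. (The point $w$ is interior, as all new generators are $\le\tau$.)

For the same reason, a free set of the refined model stays free if its cone does not contain $\tau$. This applies when its sum has degree at most $\frac14$, since a face containing $\tau$ contains all $h_a$. So $R$ stays free, and refinements of ripe frames stay ripe.

**Divisors.** Until the end of the proof of Lemma 4 we calculate modulo $\operatorname{lin}R$. A *divisor* is a vector of $\Lambda''$ on which all normalized states take values in $[0,1]$.

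A normalized state is *pure* if it arises by (7) from a state $(\psi,x)$, with each $\pi_B$ concentrated on one point $x_B$. Regard $(\psi,x)$ as the variable of the root and $x_B$ as the variable of $B$. On pure states, (6) becomes a function of these independent variables:
$$s=s_0(\psi,x)+\sum_BF_B(x_B)+\sum_ed_e(x_{\operatorname{head}(e)})\,t_e. \tag{8}$$
This function determines $s$, and the oscillation of $s$ refers to it. Each $t_e$ depends only on the variable of the tail of $e$. Its minimum is below $2/p$, and its maximum and oscillation are at least $1-2/p$. On vectors without active arcs, every normalized state agrees with a convex combination of pure ones.

(9) *A vector of $\Lambda'$ with oscillation at most $6/p$ is a multiple of $\tau$. If $\kappa\tau$ is a lattice vector, then $k\kappa\in\mathbb Z$.*

Indeed, a non-constant $f(h,\cdot)$ has oscillation at least $1-2/p$. A normalized state with $\psi(h)\ge1-\delta$ then gives the vector an oscillation above $6/p$. So the vector lies in $\Lambda$, and the choice of $p$ applies. The second assertion holds because $T$ is a frame.

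A *block sum* at $B$ is a sum $\sum_{a\in I}s_a$ in which each $s_a$ is $0$, $u_{B,a}$, or one of $q_{e,a},q'_{e,a}$ with $e$ entering $B$.

**Lemma 4.** *Every divisor is a vector of $\Lambda'$ of class 0, a saw, or a block sum.*

**Proof.**

*Step 1. A divisor $s$ without active arcs is a vector of $\Lambda'$ of class 0, a saw, or a sum of distinct $u_{B,a}$ of one block. In particular it depends on the variable of at most one node.*

A non-constant $F_B$ has oscillation at least $1-2/p$. If there is one, the other terms of (8) have oscillation at most $2/p$. They are then constant, by (9). So $s=\sum g(a)u_{B,a}$, with $g(a)\in[0,1]$ and $g(a)\equiv\theta_0+c_Ba/p$ for a flat window $\theta$. This is a saw if $c_B\neq0$. Otherwise $g$ takes only the values 0 and 1.

It remains to consider $s\in\Lambda'$ of class $c\ne0$. Write $s=b+\sum f(h,a)h_a$ with $\min_af(h,a)=0$. Taking $x$ at the minima and at the maxima of $f$ gives $0\le\psi(b)\le2/p$ for all normalized $\psi$. As $b\in\Lambda+\operatorname{lin}U$, the choice of $p$ gives $b\in\operatorname{lin}T$. Hence $s=\sum g(h,a)h_a$ with $g(h,a)\equiv\theta_h+ca/p$ for some window $\theta$.

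Put $\mu_h:=\min_ag(h,a)$ and $\nu_h:=1-\max_ag(h,a)$. These are nonzero multiples of $1/(kp)$ with $\mu_h+\nu_h\le2/p$. For all normalized $\psi$ we have $\sum\mu_h\psi(h)\ge0$ and $\sum\nu_h\psi(h)\ge0$. Suppose the least of all these numbers is $-\beta<0$, attained at $h$. Then all of them are at most $2/p+\beta$. A state with $\psi(h)\ge1-\delta$ gives
$$0\le-\beta(1-\delta)+\delta(2/p+\beta).$$
So $\beta\le1/(4kp)$, which is impossible. Thus $0<g<1$, and $s$ is a saw.

*Step 2. If $t$ is a saw, and $v$ and $t-v$ are divisors without active arcs, then $v=0$ or $v=t$.*

By Step 1, both depend only on the node of $t$, and at least one of them, say $v$, is a saw. They are not both saws, as saws have mean close to $\frac12$. So $t-v$ has class 0 at this node, and $v$ and $t$ have the same $c$.

Choose $x$ (or $x_B$) where the sawteeth of $v$ are maximal. The corresponding coefficients of $t-v$ are multiples of $1/k$ and are less than $2/p$, so they are at most 0. Since $t-v$ is a divisor they all vanish; at the root, use a $\psi$ that is positive on $U$. So the windows agree, and $v=t$.

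*Step 3. If $e\ne e'$ have the same tail, then no nontrivial combination $\alpha t_e+\alpha't_{e'}$ is constant.*

The least gap between two values of a sawtooth is $1/p$, so we would have $|\alpha|=|\alpha'|$. Then $t_e$ differs from $t_{e'}$ or from $t'_{e'}$ by some $\kappa\tau$. Here $k\kappa\in\mathbb Z$ by (9), and comparing minima gives $|\kappa|<2/p$. So $\kappa=0$. But $e$ and $e'$ belong to different pairs.

*Step 4. Choice of a block.*

We continue by induction on the number of active arcs. Let $s$ be a divisor having one. If $e$ is active, then (8) has a mixed second difference of size at least $1-2/p$ in the variables of the two ends of $e$. So $s$ has oscillation at least $\frac12(1-\frac2p)$ in these two variables, however the others are fixed.

A directed cycle of active arcs would contain arcs leaving layers 0, 3 and 6. No further arcs join the six ends of these three arcs. So the three oscillations would add up to more than 1, which is impossible. Hence some block $B$ has an active entering arc and no active leaving arc.

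Let $E$ be the set of all arcs entering $B$. Write (6) as
$$s=g+\sum_aF(a)\,u_{B,a}+\sum_{e\in E,\,a}d_e(a)\,q_{e,a},\qquad F(a)\equiv ca/p,$$
where $g\in\Lambda''$ involves neither $B$ nor its arcs. For $\omega\in\{0,1\}^E$ put
$$G(a,\omega):=F(a)+\sum_{e\in E}d_e(a)\,\omega_e .$$

Fix the variables of all nodes other than $B$. Let the $\omega_e$ be independent random bits with means $t_e$, and let $a(\omega)\in I$ be any function of them. Put
$$\varphi(u_{B,a}):=\Pr[a(\omega)=a],\qquad\varphi(q_{e,a}):=\Pr[a(\omega)=a,\ \omega_e=1]\quad(e\in E),$$
and use (7) elsewhere. This is a normalized state, so
$$0\le g+\mathbb E\,G(a(\omega),\omega)\le1. \tag{10}$$

*Step 5. We have $c=0$.*

Suppose not. Then each $G(\cdot,\omega)$ has oscillation at least $1-2/p$. Put $\Phi:=\mathbb E\min_aG(a,\omega)$, a function of the $t_e$ ($e\in E$) that is affine in each of them. Applying (10) with minimizing and maximizing $a(\omega)$ gives
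$$0\le g+\Phi\le2/p. \tag{11}$$
No arc joins two tails of arcs in $E$. So $\Phi$ does not contribute to the mixed differences of Step 4, and (11) shows that $g$ has no active arcs. Thus $g$ is a sum of one term for each node other than $B$. If the node is not the tail of an arc in $E$, its term is constant, by (11) and (9).

If the node is the tail of $e\in E$, then its term plus $\kappa t_e$ has oscillation at most $2/p$ for some real $\kappa$. We claim that this term is $jt_e$ plus a constant, with $j\in\mathbb Z$. Let $f$ and $\sigma$ be the coefficient functions of the term and of $t_e$. At the root, take those of one $h\in U$ and use a state with $\psi(h)\ge1-\delta$. In either case $f+\kappa\sigma$ has oscillation at most $3/p$.

Order $I$ by increasing $\sigma$. Where $\sigma$ increases by $1/p$, the increments of $f$ are multiples of $1/p$, congruent to each other modulo 1, and within $3/p$ of $-\kappa/p$. So they have a common value $j/p$. There is at most one step of size $2/p$. There the increment of $f$ is congruent to $2j/p$ and within $9/p$ of it, hence equal to it. So $f-j\sigma$ is constant, and $|j+\kappa|\le4/p$. For a block this proves the claim. At the root, the term minus $jt_e$ has oscillation at most $6/p$, and (9) applies.

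We can therefore absorb $g$ into $F$ and the $d_e$. Now $g=0$ and $F(a)\equiv\theta_0+ca/p$ with $k\theta_0\in\mathbb Z$. The $t_e$ ($e\in E$) vary independently, and $F(a)+\sum d_e(a)t_e$ stays in $[0,1]$. So for each $a$ one of the following holds:

- all $d_e(a)$ vanish, and $F(a)\in[0,1]$;
- $G(a,\omega)$ equals $\beta+\omega_e$ or $\beta+1-\omega_e$ for some $e$, where $1/(kp)\le|\beta|\le2/p$.

The second case occurs for some $a$, since an arc of $E$ is active. Replacing $s$ by $\tau-s$ if necessary, assume $\beta>0$. There is an $a'$ with $\{F(a')\}\in[1-\frac4p,1-\frac2p)$. It must be of the first kind, so $F(a')\ge1-\frac4p$.

Choose the variable of the tail of $e$ so that the event $G(a,\omega)=1+\beta$ has probability $t\ge1-\frac2p$. Let $a(\omega)$ be $a$ on this event and $a'$ otherwise. Then (10) gives
$$1\ge t(1+\beta)+(1-t)\Big(1-\frac4p\Big)\ge1+\frac1{2kp}-\frac8{p^2}>1,$$
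a contradiction.

*Step 6. The divisor $s$ is a block sum.*

Now $F$ is integral. Put
$$v_a:=g+F(a)\tau+\sum_{e\in E}d_e(a)\,t_e\in\Lambda''.$$
Given any normalized state $\varphi$, concentrate its values on $B$ at $a$, and redefine it on the arcs entering and leaving $B$ as in (7). The new state has value $\varphi(v_a)$ at $s$. So $v_a$ is a divisor. Its active arcs are those of $g$, so the induction hypothesis applies to it.

Given $a$, choose $a'$ such that the numbers $\Delta_e:=d_e(a)-d_e(a')$ are not all zero. With $\beta:=F(a)-F(a')\in\mathbb Z$ we have
$$v_a-v_{a'}=\beta\tau+\sum_{e\in E}\Delta_et_e. \tag{12}$$
The left side has oscillation at most 2, so $\sum|\Delta_e|\le2$.

Suppose $g$ has an active arc, with head $B'\neq B$. Then $v_a$ and $v_{a'}$ are block sums at $B'$. Their difference has no active arcs. So it is an integral combination of the vectors $u_{B',\cdot}$ and the $t_{e'}$ with $e'$ entering $B'$. Take $e$ with $\Delta_e\ne0$, and vary only the variable of its tail. If the tail is $B'$, then $\Delta_et_e$ changes by integers only, which is false. Otherwise $\Delta_et_e$ is constant or we contradict Step 3. Hence $g$ has no active arcs, and Step 1 applies to $v_a$ and $v_{a'}$.

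If two of the $\Delta_e$ are nonzero, then (12) depends on two nodes, while $v_a$ and $v_{a'}$ depend on one each. So $v_a=\pm t_e+\kappa\tau$ for some $e\in E$, with $k\kappa\in\mathbb Z$. Being a divisor, $v_a$ is $t_e$ or $t'_e$.

If only $\Delta_e$ is nonzero, put $\alpha:=\beta+\Delta_e$, so that $v_a=v_{a'}+\alpha t_e+\beta t'_e$. In (10), let $a(\omega)$ be $a$ or $a'$ according to the value of $\omega_e$. The two ways of doing this show that $v_{a'}+\alpha t_e$ and $v_{a'}+\beta t'_e$ are divisors. Assume $\alpha\ne0$; the case $\beta\ne0$ is symmetric. Let $v$ be the smaller of $v_{a'}$ and $v_{a'}+\alpha t_e$. Then $v$ and $t'_e-v$ are divisors, so $v\in\{0,t'_e\}$ by Step 2. Hence $v_a\in\mathbb Zt_e+\mathbb Zt'_e$. Being a divisor, $v_a$ is $0$, $t_e$, $t'_e$ or $\tau$.

In particular $g\in\mathbb Z\tau+\sum_{e\in E}\mathbb Zt_e$, and we can absorb it into $F$ and the $d_e$. As $\tau$ and the $t_e$ ($e\in E$) are linearly independent, the possible values of the $v_a$ say exactly that $s$ is a block sum at $B$. ∎

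**Proof of Lemma 3.** We return to $V''$, and write $\equiv$ for equality modulo $\operatorname{lin}R$. First we show:

(13) *If an atom $s$ satisfies $s\equiv s^*$, where $s^*$ is a saw or a block sum other than $0$ and $\tau$, then $s=s^*$.*

As $R$ is free, $s=s^*+\sum n_rr$ with integers $n_r$. Extend $\psi_r$, using a suitable $x$ and point distributions in (7), so that its value at $s^*$ is at most $\theta_r+2\psi_r(\tau)/p$. For a saw, choose the minima of its sawteeth. For a block sum, put $\theta_r:=0$, choose $x_B=a$ with $s_a\ne u_{B,a}$, and make the relevant $t_e$ or $t'_e$ minimal. This value is less than 1, so $n_r\ge0$. Since $s$ is an atom, (13) follows.

Every atom $s\le z$ is a divisor. Plain saws and the $u_{B,a}$ are not atoms, being sums of several vectors $q_{e,a}$, $q'_{e,a}$. So by Lemma 4 and (13), $s$ is inherited, or is some $q_{e,a}$ or $q'_{e,a}$, or is a saw that is not plain. In the last two cases some pure state has value at least $1-\frac2p>\frac\ell{\ell+1}$ at $s$, so $(\ell+1)s\not\le kw$. By Lemma 1(iv), the model is $(\ell+1)$-good.

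Let $T^*$ be a heavy frame. All its subsums are divisors. If it consists of inherited vectors, it is of kind (a) by Lemma 1(iii).

Suppose that $T^*$ contains $q=q_{e,a}$, where $e$ enters $B$; the case of $q'_{e,a}$ is symmetric. Let $s$ be another element of $T^*\setminus R$. We claim that $s$ is congruent to a block sum at $B$. If $e$ is active in $s$, this is Lemma 4. Otherwise $e$ is active in $q+s$, so $q+s\equiv\sum_{a'}s_{a'}$ for a block sum at $B$. Pure states with $x_B=a$ are nonnegative on $s$. This forces $s_a\in\{q,u_{B,a}\}$, and the claim follows.

By (13), $T^*\setminus R$ therefore consists of vectors $q_{e',a'}$ and $q'_{e',a'}$ with $e'$ entering $B$. A positive combination of them is congruent to $\tau$. Evaluate it at $x_B=a'$, and recall that the $t_{e'}$ vary independently. It follows that for each $a'$ there is an arc $e'$ with both $q_{e',a'}$ and $q'_{e',a'}$ in $T^*$. Hence $\gamma_B\in\operatorname{lin}T^*$, with coefficients $a'/p$ on these vectors. So $k\gamma_B\notin\mathbb ZT^*$, and $T^*$ is not a frame after all.

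In the remaining case, $T^*$ contains a saw $s$ that is not plain, and none of its elements has an active arc. By Step 2 and (13), any other element of $T^*\setminus R$ is the opposite saw $s'$. This saw must occur, as $\tau$ is not congruent to a multiple of $s$. So $T^*=\{s,s'\}\cup R^*$ with $R^*\subset R$.

Since $kw\equiv\ell\tau$, both saws have multiplicity $\ell$. By (5), the multiplicities on $R$ are those of $T$, decreased by $\ell$ wherever $\theta_r\ne0$. So their sum decreases, and $T^*$ is determined by either of its saws. Finally $T^*$ is ripe: $R^*$ is free, $s+s'\ge\tau$, and pure states attain values at least $1-2/p$ on $s$ and on $s'$. Thus $T^*$ is of kind (b). ∎

## 5. Proof of Theorem 1

We begin with the induction step.

**Proof of (3).** By Lemma 2 we may assume that all heavy frames are ripe. Apply Lemma 3 to each of these finitely many frames in turn, in its current refined form, if it is still present. Afterwards every heavy frame is ripe and has the form $\{s,s'\}\cup R$, where $s$ and $s'$ belong to no other heavy frame.

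Continue to apply Lemma 3. Each application now refines no other heavy frame and preserves the property just stated. It replaces one heavy frame by finitely many with a smaller value of $\sum_{r\in R}m_r$. So after finitely many steps no heavy frame is left, and the model is $\ell$-good. ∎

**Proof of (2).** The model $\Lambda=\mathbb Z$, $C=\mathbb R_{\ge0}$, $w=1$ is $(k+1)$-good. By (3) there is a 1-good model. It has no frames, because every frame satisfies $\Sigma T\le kw$. ∎

**Proof of Theorem 1.** Take a model without frames, and identify $\Lambda$ with $\mathbb Z^n$. Let $P$ be the convex hull of $0$ and integral generators of the extreme rays of $\{x\mid sx\le0\text{ for all }s\in C\}$. Then $P$ is a full-dimensional integral polytope, and $0$ is a vertex with normal cone $C$. As $w$ is interior to $C$, this is the only optimal vertex for $w$.

By (1), the rows of an optimal basis $M$ are atoms. If $kM^{-1}$ were integral, the rows having a positive coefficient in $wM^{-1}$ would form a frame. ∎

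**Proof of Corollary 2.** Take a model without frames and an integral linear function $\mu$ that is positive on $C\setminus\{0\}$. Split each atom $h$ into $\mu(h)$ new vectors of $\mu$-value 1, as in Section 3 but without adding $\gamma$. The proofs of Lemma 1(i) and (iii) show that these vectors are exactly the atoms of the new model, and that it has no frames.

So their convex hull $Q$, in the affine lattice $\mu=1$, has the integer decomposition property. Suppose a simplex as in the corollary contained $w/\mu(w)$. Then the vertices of its smallest face containing this point would form a frame, a contradiction. ∎

## References

[1] W. Bruns, "On the integral Carathéodory property," *Experimental Mathematics* 16 (2007) 359–365.

[2] W. Bruns and J. Gubeladze, "Normality and covering properties of affine semigroups," *Journal für die reine und angewandte Mathematik* 510 (1999) 161–178.

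[3] W. Bruns and J. Gubeladze, "Unimodular covers of multiples of polytopes," *Documenta Mathematica* 7 (2002) 463–480.

[4] W. Bruns, J. Gubeladze, M. Henk, A. Martin and R. Weismantel, "A counterexample to an integer analogue of Carathéodory's theorem," *Journal für die reine und angewandte Mathematik* 510 (1999) 179–185.

[5] W. Cook, J. Fonlupt and A. Schrijver, "An integer analogue of Carathéodory's theorem," *Journal of Combinatorial Theory, Series B* 40 (1986) 63–70.

[6] J. Edmonds and R. Giles, "A min–max relation for submodular functions on graphs," *Annals of Discrete Mathematics* 1 (1977) 185–204.

[7] A.M.H. Gerards and A. Sebő, "Total dual integrality implies local strong unimodularity," *Mathematical Programming* 38 (1987) 69–73.

[8] J. Gubeladze, "Normal polytopes: between discrete, continuous, and random," arXiv:2206.06306 (2022).

[9] T. Oertel and N. Wengiel, "Linear bounds for unimodular covers," arXiv:2612.29222 (2026).

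[10] A. Schrijver, "On total dual integrality," *Linear Algebra and its Applications* 38 (1981) 27–32.

[11] A. Schrijver, *Theory of Linear and Integer Programming* (Wiley, Chichester, 1986).

[12] A. Sebő, "Hilbert bases, Carathéodory's theorem and combinatorial optimization," in: R. Kannan and W.R. Pulleyblank, eds., *Integer Programming and Combinatorial Optimization* (University of Waterloo Press, Waterloo, 1990) 431–455.
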